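# Which Straight Through Estimators Are Proper: A symmetry-breaking criterion for the limits of wide binary networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary activation has no useful derivative. The Straight Through Estimator (STE) trains through it by using the derivative of a surrogate function $\mu$ in the backward pass. It has been conjectured that an STE is more likely to reach a true minimum if it breaks the scale symmetry of the network. We turn this conjecture into a criterion for global optimality.

We study one-hidden-layer networks with biases and squared loss, with both layers trained in the mean-field limit. The derivative of the surrogate is bounded, nonnegative and peaked at the threshold. Put $M(R)=\mu(R)-\mu(-R)$. If $M(2R)/M(R)\to1$, then every convergent training trajectory attains the Bayes risk. This holds for all smooth, rapidly decaying input densities, for a class of labels that includes smooth and Relu teachers, and for initializations whose hidden weights have full support. Convergence is a hypothesis here, as in the corresponding theorem for gradient flows. If the ratio stays bounded away from one, we construct data and an initialization in the same class for which training converges to a non-optimal network. Thus the clipped Relu, sigmoid and log-tailed STEs pass, while the identity, Relu and leaky clipped STEs fail. Breaking the symmetry is necessary but not sufficient.

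Finally, on finite training sets we prove without a convergence hypothesis that a clipped STE reaches the global minimum with high probability at a finite width, for every hidden-layer learning rate.

## 1 Introduction

Networks with binary activations are cheap to evaluate, but the chain rule gives their hidden weights no gradient. In practice the derivative of the step function is replaced by that of a surrogate (Bengio et al. (2013); Hubara et al. (2017)). The resulting STE gradient is generally not the gradient of any function. The loss can increase during training, and a point where training stops need not be a minimum. One would therefore like to know which surrogates can be trusted.

The paper *Proper Straight Through Estimator: Breaking symmetry promotes convergence to true minimum*, cited below as PSTE, proposed an answer. Rescaling the weights of a binary neuron does not change its output. The identity and Relu STE gradients share this symmetry, while the clipped Relu (cRelu) STE gradient does not. PSTE conjectured that breaking the symmetry favors convergence to a true minimum, whatever the inputs and labels. It supported the conjecture by computing the stationary points for one filter, Gaussian inputs and a Relu teacher, and by simulations.

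Two questions remain. Does symmetry breaking give a guarantee for general data, and for the global minimum? And is every way of breaking the symmetry equally good?

### 1.1 Main contribution

We answer both questions for wide, fully connected networks with one hidden layer. Call an STE *proper* if infinite-width training with it can converge only to a global minimum of the true loss. The classes of data, initializations and surrogates are specified in Sec. 2. Within them, and whenever the limit below exists, we prove (Theorem 2)

$$\text{the STE is proper}\iff \lim_{R\to\infty}\frac{\mu(2R)-\mu(-2R)}{\mu(R)-\mu(-R)}=1 .\tag{1}$$

The right side says that the normalized surrogate, viewed at large weight norm, becomes the step function itself. A scale-invariant STE has ratio 2 at every scale. The boundary lies at logarithmic growth of $\mu$ in the sense that every positive power fails.

The positive half concerns the feature-learning regime. It needs no small hidden learning rate and no large initialization scale. It assumes that the distribution of neurons converges, modulo scale. The negative half exhibits a false limit to which training provably converges, from Gaussian hidden weights and suitably chosen outer weights $\pm1$.

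We also give a separation with no limit and no convergence hypothesis (Theorem 4). On a finite training set, a sufficiently wide network trained by a clipped STE reaches the global minimum with high probability, however large the hidden learning rate is. For well-separated unit inputs, polynomial width and time suffice. In the bias-free model, the identity and Relu STEs fail on a two-point data set at every width.

### 1.2 Related works

Yin et al. (2019) analyzed three STEs for one filter with Gaussian inputs and a binary teacher. Long et al. (2021) treated separable classification, and Jeong et al. (2025) obtained sample complexity bounds in a planted Gaussian model. For wide networks, Eilers et al. (2024) derived a tangent kernel for surrogate gradients. Eamaz (2026a) proved exact fitting of finite data by deep networks with rounded activations, with hidden weights that stay near their initial values. Eamaz (2026b) derived a kernel description of low-bit training, including cases where it fails. I know of no earlier global optimality theorem for the STE in the mean-field regime.

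The closest result is that of Chizat & Bach (2018), who showed that convergent mean-field *gradient flows* of differentiable networks have optimal limits. Petit et al. (2026) extended it to further architectures. I borrow their strategy, which is to find a region in which outer weights must diverge if the limit is not optimal. In a gradient flow, one function controls both the growth of an outer weight and the motion of its hidden weights. With an STE there are two different functions, and criterion (1) decides whether they can be made to agree. Both works assume that certain regular values exist. We prove this in our setting from the Sobolev Morse–Sard theorem of Bourgain et al. (2015).

Viewing a smoothed step function as a kernel with a bandwidth is classical (Horowitz (1992)). Early alignment is known to cause failure of wide Relu networks under true gradients (Boursier & Flammarion (2024)), and our counterexample has a similar flavor. The potential in Theorem 4 is the standard one for online least squares (Cesa-Bianchi et al. (1996)). Daniely (2017) used an online-learning argument of this kind for a last layer over slowly changing features.

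### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $S^n$ for the unit sphere of $\mathbb R^{n+1}$, and $e=(0,\dots,0,1)$. The input law is $P$, and $\|\cdot\|$ is the norm of $L^2(P)$. The step function is $\sigma(u)=1_{\{u>0\}}$. Unspecified constants $c,C>0$ may change from line to line.

## 2 STEs in a wide one-hidden-layer network with binary activation

### 2.1 Preliminaries

For an input $z\in\mathbb R^n$ put $x=(z,1)$. A neuron has an outer weight $v\in\mathbb R$ and hidden weights $\theta=(w,b)\in\mathbb R^{n+1}$. The network and its loss are

$$f(z)=\frac1N\sum_{j=1}^N v_j\,\sigma(\theta_j\cdot x),\qquad L(f)=\tfrac12\,\mathbb E\,(f(z)-y)^2 .$$

Let $y^*(z)=\mathbb E[y\mid z]$, and let $L^*=L(y^*)$ be the Bayes risk. Then $L(f)-L^*=\frac12\|f-y^*\|^2$. Except in Sec. 4, we assume the following.

**(D)** The label is square integrable, and the input density $p$ is a Schwartz function. Moreover $p\,y^*=\sum_{l}\varphi_l\,\sigma(a_l\cdot x)$ is a finite sum with Schwartz functions $\varphi_l$ and $a_l\in S^n$.

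Gaussian mixtures and all smooth compactly supported densities are allowed. The choice $a_l=e$ covers every smooth teacher with polynomially bounded derivatives. The other choices cover one-hidden-layer Relu and binary teachers.

### 2.2 Back-propagation and STE gradients

Let $\kappa=\mu'$, with $\mu(0)=0$. Given the residual $r=y^*-f$, define

$$F(\theta)=\mathbb E[r\,\sigma(\theta\cdot x)],\qquad h(\theta)=\mathbb E[r\,\kappa(\theta\cdot x)\,x].\tag{2}$$

---

**Algorithm 1** Back-propagation with an STE, in mean-field scaling.

**Input**: neurons $(v_j,\theta_j)_{j\le N}$, learning rates $\eta,\eta'$.
At each step, compute $F$ and $h$ for the current network, and update all neurons simultaneously:
$$v_j\leftarrow v_j+\eta\,F(\theta_j),\qquad \theta_j\leftarrow\theta_j+\eta'\,v_j\,h(\theta_j).$$

---

We consider the following surrogates.

**(S)** The function $\kappa$ is bounded, nonnegative and not almost everywhere zero, and has finitely many discontinuities. It is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Also $\kappa(-u)\le\kappa(u)$ for $u>0$.

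In particular $\kappa(0+)>0$. The function

$$M(R)=\mu(R)-\mu(-R)=\int_{-R}^R\kappa$$

is concave and nondecreasing, so $1\le M(2R)/M(R)\le2$. The STE is *scale invariant* if $\kappa$ is constant on each half-line. Then $h(k\theta)=h(\theta)$ for $k>0$, which is the symmetry discussed in PSTE.

### 2.3 The limit of infinite width

Take $\eta'=\eta$, since a constant ratio can be absorbed into $\kappa$. As $N\to\infty$ and $\eta\to0$, each neuron follows

$$\dot v_t=F_t(\theta_t),\qquad \dot\theta_t=v_t\,h_t(\theta_t).\tag{3}$$

These fields can be discontinuous at $0$ and on the finite set $J=\{se:\kappa\text{ is discontinuous at }s\}$. We impose no convention at those points.

Precisely, a *trajectory* consists of a random continuous path $(v_t,\theta_t)$ and a measurable family of laws $\pi_t$ on $\mathbb R\times S^n$, with these properties.

1. For each $t$ we have $\mathbb E\sup_{s\le t}|v_s|<\infty$. The law $\pi_t$ is that of $(v_t,\omega)$ for a random unit vector $\omega$ with $\theta_t=|\theta_t|\omega$.
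2. The output is $f_t=\int v\,\sigma(\omega\cdot x)\,d\pi_t$. The fields $F_t,h_t$ are given by Eq. (2) with $r_t=y^*-f_t$.
3. Almost surely, the first equation in Eq. (3) holds in integrated form on every time interval where $\theta_t\ne0$. The second holds on every interval where $\theta_t\notin J$.

The initial law is *admissible* if $\mathbb E|v_0|<\infty$ and, for some $V$,

$$\Pr(|v_0|\le V,\ \theta_0\in U)>0\quad\text{for every nonempty open }U\subset\mathbb R^{n+1}.$$

Gaussian hidden weights of any variance, with zero or independent Gaussian outer weights, are admissible.

**Proposition 1.** *Assume (D) and (S). Run Algorithm 1 from the first $N$ terms of an i.i.d. sample of an admissible law, along a sequence $N\to\infty$, $\eta=\eta'\to0$. Almost surely, the empirical law of the neuron paths has a subsequence that converges to the path law of a trajectory. In particular, trajectories exist.*

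The proof is in Appendix A. Our results hold for every trajectory, so uniqueness is not needed.

A trajectory *converges* if the law of $(v,\sigma(\omega\cdot x))\in\mathbb R\times L^2(P)$ under $\pi_t$ converges in Wasserstein-1 distance as $t\to\infty$. This notion ignores the norm $|\theta_t|$, which may diverge.

**Definition.** An STE is *proper* if $L(f_t)\to L^*$ for all data satisfying (D), all admissible initial laws and all convergent trajectories.

### 2.4 The criterion

**Theorem 2.** *Assume (S).*

*(a) If $M(2R)/M(R)\to1$ as $R\to\infty$, the STE is proper.*

*(b) If $\liminf_{R\to\infty}M(2R)/M(R)>1$, the STE is not proper. More precisely, in every dimension $n$ there are data satisfying (D), with $L^*=0$, that have the following property. Start from $\theta_0\sim\mathcal N(0,I)$, and let $v_0$ be the sign of its first coordinate. Then every trajectory converges, and $L(f_t)\ge1/8$ for all $t$.*

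The theorem classifies the usual surrogates as follows. The log-tailed Relu is due to Cai et al. (2017).

| Surrogate | $\kappa(u)$ | Breaks the symmetry | Limit in Eq. (1) | Proper |
|---|---|---|---|---|
| identity, Relu | $1$, $\sigma(u)$ | no | $2$ | no |
| leaky cRelu, $a>0$ | $a+1_{\{0<u<1\}}$ | yes | $2$ | no |
| power tail, $0<a<1$ | $(1+\lvert u\rvert)^{-a}$ | yes | $2^{1-a}$ | no |
| log-tailed Relu | $\sigma(u)/\max(1,u)$ | yes | $1$ | yes |
| cRelu, hard tanh, sigmoid, arctan | integrable | yes | $1$ | yes |

## 3 Why the criterion holds

### 3.1 Ratio one: every false limit creates a trap

Consider a convergent trajectory. Then $\sup_t\mathbb E|v_t|<\infty$, and $r_t$ converges in $L^2(P)$ to a residual $r$. In this subsection and Appendix B, $F$ and $h$ refer to this $r$. Cauchy–Schwarz gives the following facts:

- $F_t$ and $h_t$ are uniformly bounded, and converge uniformly to $F$ and $h$;
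- the $F_t$ are equicontinuous at every $\theta\ne0$;
- the $h_t$ are equicontinuous at every $\theta\notin J$.

We have $h=\nabla G$ off $J$, where $G(\theta)=\mathbb E[r\,\mu(\theta\cdot x)]$. So a neuron with $v>0$ climbs $G$, while its outer weight grows at the rate $F$.

The two functions are linked through the bias. If $\int\kappa=1$, then, up to an additive constant,

$$G(\theta)=\int F(\theta-se)\,\kappa(s)\,ds .$$

Thus $G$ is an average of $F$, and the averaging becomes negligible as $|\theta|\to\infty$. This gives a maximum principle: $G$ can be near its supremum only where $F$ is near its maximum. The next proposition makes this robust to time dependence and extends it to all surrogates in part (a). It is proved in Appendix B.

**Proposition 3.** *Assume (D), (S) and $M(2R)/M(R)\to1$. Consider a convergent trajectory with $m=\max_{S^n}F=F(\omega^*)>0$. There are an open set $T\subset\mathbb R^{n+1}$ and a time $t_1$ such that:*

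1. *$0\notin\overline T$, and $F>m/2$ on $T$.*
2. *$T$ contains every $\theta$ of sufficiently large norm whose direction lies in some fixed neighborhood of $\omega^*$.*
3. *Every $\theta^*\in\partial T$ lies outside $J$. For each such point there is a function $\Phi$, differentiable at $\theta^*$, with $\Phi>\Phi(\theta^*)$ on $T$ and*
$$\inf_{t\ge t_1}\nabla\Phi(\theta^*)\cdot h_t(\theta^*)>0 .$$

**Proof of Theorem 2(a).** If $F\equiv0$, the signed measure $rp\,dz$ vanishes on all half-spaces. By the Cramér–Wold theorem $r=0$, and we are done. Otherwise, after replacing $(y,v)$ by $(-y,-v)$ if necessary, we have $m>0$.

Choose $t_0\ge t_1$ so large that $F_t\ge m/4$ on $T$ for $t\ge t_0$, and

$$\int_0^{t_0}F_t(\omega^*)\,dt\ge V+2 .$$

*Some neurons enter $T$.* Consider the event that $|v_0|\le V$ and $|\theta_0-R\omega^*|<1$. It has positive probability for each $R$. On $[0,t_0]$, Eq. (3) bounds $|v_t|$ and $|\theta_t-\theta_0|$ independently of $R$, as long as $\theta_t$ avoids $J\cup\{0\}$. For large $R$ it therefore does avoid this set, and its direction stays arbitrarily close to $\omega^*$. Hence $\theta_{t_0}\in T$ and $v_{t_0}\ge1$.

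*They never leave.* Suppose $t^*>t_0$ is the first exit time, and put $\theta^*=\theta_{t^*}$. On $[t_0,t^*]$ we have $\dot v\ge m/4$, so $v\ge1$. By item 3 and equicontinuity of $h_t$,

$$\Phi(\theta^*)-\Phi(\theta_t)=\int_t^{t^*}v_s\,\nabla\Phi(\theta^*)\cdot h_s(\theta_s)\,ds+o(t^*-t)>0$$

for $t<t^*$ close to $t^*$. This contradicts $\theta_t\in T$.

So $v_t\to\infty$ with positive probability. By Fatou's lemma, this contradicts $\sup_t\mathbb E|v_t|<\infty$. ∎

### 3.2 Ratio above one: the hidden layer collapses

If the ratio stays above one, inputs far from a neuron's threshold influence it at every weight norm. We use four clusters on a line. The two outer clusters have residual signs $(-,+)$, and the two inner clusters have $(+,-)$.

The outer clusters dominate the STE gradient wherever the threshold lies. They drive the thresholds toward the central gap, where the true force $F$ is nearly zero. The network therefore behaves like two neurons forever. Appendix C proves this, including convergence, and so establishes Theorem 2(b).

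## 4 Finite width and finite training sets

Now let $x$ take $K$ values, all in an open half-space bounded by a hyperplane through the origin. This includes $x=(z,1)$, as well as bias-free networks with such inputs. Let $L^\circ$ be the least loss of any network of any width. Start Algorithm 1 from $v_j=0$ and independent standard Gaussian $\theta_j$, with $0<\eta\le1$.

**Theorem 4.** *(a) Suppose $\kappa$ vanishes outside $[-c,c]$. There are $\lambda,B>0$, depending only on the data and $c$, with the following property. If $N\ge8\lambda^{-1}\log(K/\beta)$, then with probability at least $1-\beta$,*

$$\sum_{t=0}^\infty\big(L(f_t)-L^\circ\big)\le\frac{B}{\eta\lambda}$$

*simultaneously for all hidden learning rates $\eta'$, including time-dependent ones.*

*Suppose further that $x=(z,1)$, and that the inputs $z$ are equally likely unit vectors with pairwise inner products at most $1-\delta$, where $0<\delta\le1$. Then one can take $B=K\,\mathbb Ey^2$ and $\lambda=(2K)^{-C/\delta^2}$, with $C$ depending only on $c$.*

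*(b) Let the STE satisfy (S) and be scale invariant. Consider the bias-free model with two equally likely samples $(x,y)=(1,3)$ and $(4,-1)$. For every $N$ and every constant $\eta'>0$, the output is identically zero after finitely many steps. From then on $L(f_t)=L^\circ+1/2$.*

The proof is in Appendix D. Part (a) uses the neurons that clipping leaves fixed, and shows that the other neurons cannot spoil convergence however far they move. It does not show that their motion helps.

## 5 Summary

For infinitely wide one-hidden-layer networks under (D) and (S), the growth of the surrogate decides whether training can converge to a false limit. A scale-invariant STE can, and so can an STE that breaks the symmetry but retains power growth. An STE whose rescalings approach the step function cannot. In this setting, that is the precise form of the conjecture in PSTE.

Several questions remain open. We have not shown that trajectories converge for general continuous data. The counterexample in Theorem 2(b) correlates the initial outer and hidden weights. Surrogates whose ratio has lower limit one but no limit are not classified. Deeper networks and shared convolutional filters are not treated.

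## References

- Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.
- J. Bourgain, M. V. Korobkov, J. Kristensen. On the Morse–Sard property and level sets of $W^{n,1}$ Sobolev functions on $\mathbb R^n$. *J. Reine Angew. Math.* 700, 2015. arXiv:1201.1416.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. Preprint, 2024.
- Z. Cai, X. He, J. Sun, N. Vasconcelos. Deep learning with low precision by half-wave Gaussian quantization. *CVPR*, 2017.
- N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* 7, 1996.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
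- A. Daniely. SGD learns the conjugate kernel class of the network. *NeurIPS*, 2017.
- A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547, 2026a.
- A. Eamaz. Threshold kernels: How discrete jumps govern dense low-bit training. arXiv:2612.38260, 2026b.
- L. Eilers, R.-M. Memmesheimer, S. Goedeke. A generalized neural tangent kernel for surrogate gradient learning. arXiv:2405.15539, 2024.
- J. Horowitz. A smoothed maximum score estimator for the binary response model. *Econometrica* 60, 1992.
- I. Hubara, M. Courbariaux, D. Soudry, R. El-Yaniv, Y. Bengio. Quantized neural networks. *JMLR* 18, 2017.
- H. Jeong, J. Xin, P. Yin. Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113, 2025.
- Z. Long, P. Yin, J. Xin. Learning quantized neural nets by coarse gradient method for nonlinear classification. *Res. Math. Sci.* 8, 2021.
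- R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
- PSTE. *Proper Straight Through Estimator: Breaking symmetry promotes convergence to true minimum.* Manuscript.
- P. Yin, J. Lyu, S. Zhang, S. Osher, Y. Qi, J. Xin. Understanding straight-through estimator in training activation quantized neural nets. *ICLR*, 2019.

## A Derivation of Proposition 1

Place step $k$ at time $k\eta$ and interpolate the weights linearly. Almost surely the initial empirical laws converge, together with the first moment of $|v_0|$. Since $\|r\|\le\|y^*\|+N^{-1}\sum_j|v_j|$, Gronwall's inequality gives, on each bounded time interval,

$$\|r_t\|\le C,\qquad|\dot v|\le C,\qquad|\dot\theta|\le C(1+|v_0|).$$

Choose a neuron uniformly, and choose an independent exponential time $\tau$. Let $\omega$ be the neuron's direction at the last step before $\tau$, with $\omega=-e$ if $\theta=0$. The joint laws of the path, $\tau$ and $\omega$ are tight. Pass to a convergent subsequence.

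In the limit the path is independent of $\tau$, and $\theta_\tau=|\theta_\tau|\omega$. Let $\pi_t$ be the conditional law of $(v_\tau,\omega)$ given $\tau=t$. Property 1 holds for almost every $t$, and we redefine $\pi_t$ on the remaining times so that it holds for all $t$.

The map $\omega\mapsto\sigma(\omega\cdot x)$ is continuous into $L^2(P)$, and $v$ is uniformly integrable on bounded time intervals. Hence the residuals converge weakly in $L^2(dt\times P)$ on such intervals.

By Skorokhod's representation, we may assume that the paths converge locally uniformly almost surely. On a compact interval where the limit path avoids $0$, the functions $\sigma(\theta\cdot x)$ converge strongly in $L^2(dt\times P)$. Where it avoids $J$, so do the functions $v\kappa(\theta\cdot x)x$. The summed updates are inner products of these functions with the residuals. They therefore converge to the integrated form of Eq. (3). ∎

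## B Derivation of Proposition 3

### B.1 Existence of regular values

Call $c$ a *regular value* of $\Phi$ if $\Phi$ is differentiable, with nonzero gradient, at every point of $\{\Phi=c\}$. We use Theorems 2.1 and 4.1 of Bourgain et al. (2015):

> For a continuous $\Phi\in W^{d,1}(\mathbb R^d)$, almost every real number is a regular value.

The case $d=1$ is classical. Using cutoffs and charts, the statement extends to $W^{d,1}_{\rm loc}(\mathbb R^d)$ and to $W^{d,1}(S^d)$.

**Lemma 5.** *For a Schwartz function $\varphi$, put*

$$H(\theta,\omega)=\int\varphi(z)\,\sigma(\theta\cdot x)\,\sigma(\omega\cdot x)\,dz .$$

*The norm of $H(\cdot,\omega)$ in $W^{n,1}(S^n)$ is bounded uniformly in $\omega\in S^n$.*

*Proof.* Take $\chi\in C_c^\infty(1,2)$ with integral one. For $X=(X',s)\in\mathbb R^{n+1}$ define the Schwartz function $\tilde\varphi(X)=\chi(s)s^{-n}\varphi(X'/s)$. Then

$$H(\theta,\omega)=\int\tilde\varphi(X)\,\sigma(\theta\cdot X)\,\sigma(\omega\cdot X)\,dX .$$

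Write $\theta=\omega\cos\psi+\xi\sin\psi$, where $\xi\perp\omega$ is a unit vector and $0<\psi<\pi$. Let $g_\xi(u_1,u_2)$ be the integral of $\tilde\varphi$ over $\{\omega\cdot X=u_1,\ \xi\cdot X=u_2\}$. In polar coordinates,

$$H=\Psi(\psi,\xi):=\int_{\psi-\pi/2}^{\pi/2}\int_0^\infty g_\xi(\rho\cos\alpha,\rho\sin\alpha)\,\rho\,d\rho\,d\alpha .$$

The function $\Psi$ is smooth on $[0,\pi]\times S^{n-1}$, with bounds uniform in $\omega$. It does not depend on $\xi$ at $\psi=0$ or $\psi=\pi$. Hence its derivatives taken only in $\xi$ are $O(\sin\psi)$.

As functions of $\theta$, the coordinates satisfy $|\nabla^k\psi|\le C(\sin\psi)^{1-k}$ and $|\nabla^k\xi|\le C(\sin\psi)^{-k}$. The chain rule therefore gives

$$|\nabla^kH|\le C(\sin\psi)^{1-k}\qquad(k\ge1).$$

This is integrable on $S^n$ for $k\le n$. Together with the continuity of $H$, it also shows that the boundary terms at $\pm\omega$ vanish in integration by parts. So these are weak derivatives. ∎

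**Lemma 6.** *Almost every number is a regular value of both $F|_{S^n}$ and $G$.*

*Proof.* Let $\pi$ be any weak limit point of $\pi_t$. Then

$$rp=\sum_l\varphi_l\,\sigma(a_l\cdot x)-p\int v\,\sigma(\omega\cdot x)\,d\pi,\qquad\int|v|\,d\pi<\infty .\tag{4}$$

By Lemma 5, each function $F^{(i)}(\theta)=\mathbb E[r\,x_i\,\sigma(\theta\cdot x)]$ belongs to $W^{n,1}(S^n)$. This includes $F=F^{(n+1)}$.

These functions are homogeneous of degree zero, and $|\theta|^{-n}$ is locally integrable in $\mathbb R^{n+1}$. So they belong to $W^{n,1}$ of every unit ball of $\mathbb R^{n+1}$, with uniformly bounded norms.

By (S), $d\kappa$ is a finite signed measure. For $w\ne0$,

$$\partial_iG(\theta)=\kappa(-\infty)\,\mathbb E[r\,x_i]+\int F^{(i)}(\theta-se)\,d\kappa(s).$$

Thus the Lipschitz function $G$ belongs to $W^{n+1,1}_{\rm loc}(\mathbb R^{n+1})$. Apply the quoted theorem with $d=n$ and $d=n+1$. ∎

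### B.2 The STE gradient at large norm

Let $\mathcal E\subset S^n$ consist of $\pm e$, the $\pm a_l$, and every $\omega$ for which $\sigma(\omega\cdot x)$ or $\sigma(-\omega\cdot x)$ is an atom of the limiting law in $L^2(P)$. The value $F(\omega)$ depends only on the function $\sigma(\omega\cdot x)$, and $F(-\omega)=\mathbb Er-F(\omega)$. Hence $F(\mathcal E)$ is countable.

**Lemma 7.** *The function $F$ is differentiable at each $\omega\in S^n\setminus\mathcal E$, and $\nabla F$ is continuous on this set. If $t_k\to\infty$, $R_k\to\infty$ and $\omega_k\to\omega\notin\mathcal E$, then*

$$\frac{R_k}{M(R_k)}\,h_{t_k}(R_k\omega_k)\to\nabla F(\omega).\tag{5}$$

*The same holds with $h$ in place of $h_{t_k}$.*

*Proof.* Define $r_tp$ pointwise by Eq. (4), with $\pi_t$ in place of $\pi$. For $w\ne0$, put

$$D_t(\theta)=\frac1{|w|}\int_{\{z:\ \theta\cdot x=0\}}r_tp\;x\;d\mathcal H^{n-1}.$$

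Define $D_\pi$ in the same way from a limit point $\pi$. The coarea formula gives

$$h_t(\theta)=\int\kappa(s)\,D_t(\theta-se)\,ds .\tag{6}$$

Applying the same formula to mollifications of $\sigma$ shows that $D_\pi$ is the weak gradient of $F$ on $\{w\ne0\}$. It is locally bounded there.

Fix $\omega\notin\mathcal E$. The kernel

$$(\theta,\omega')\mapsto\frac1{|w|}\int_{\theta\cdot x=0}p\,\sigma(\omega'\cdot x)\,x\,d\mathcal H^{n-1}$$

is bounded for $\theta$ near $\omega$. By dominated convergence it is jointly continuous at $(\omega,\omega')$ whenever $\omega'\ne\pm\omega$. The same is true with $\varphi_l$ in place of $p$.

No limit point $\pi$ charges $\mathbb R\times\{\pm\omega\}$, and $\omega\ne\pm a_l$. So $D_\pi$ is continuous at $\omega$. It follows that $F$ is differentiable there, with $\nabla F(\omega)=D_\pi(\omega)$. This proves the first assertion.

Along any subsequence with $\pi_{t_k}\to\pi$, the same continuity and the uniform integrability of $v$ give $D_{t_k}(\theta_k)\to D_\pi(\omega)$ whenever $\theta_k\to\omega$. The limit does not depend on $\pi$. Therefore

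$$D_t(\theta)\to\nabla F(\omega)\qquad\text{as }(t,\theta)\to(\infty,\omega).\tag{7}$$

Since $D_t$ is homogeneous of degree $-1$, Eq. (6) becomes

$$\frac R{M(R)}h_t(R\omega')=\int D_t(\omega'-ue)\,\lambda_R(du),\qquad\lambda_R(du)=\frac{R\,\kappa(Ru)}{M(R)}\,du .$$

For each $u>0$ we have $\lambda_R([-u,u])=M(Ru)/M(R)$. This tends to one, by the hypothesis and the monotonicity of $M$. It is at most $\max(1,u)$, by concavity.

The functions $r_tp$ decay rapidly, uniformly in $t$. Hence $|D_t(\omega'-ue)|\le C(1+|u|)^{-3}$ for $\omega'$ near $\omega$. The integral outside any fixed neighborhood of $u=0$ therefore tends to zero, and Eq. (7) yields Eq. (5).

The assertion for $h$ follows by taking $t_k$ so large that $h_{t_k}-h=o(M(R_k)/R_k)$ uniformly. ∎

We also need the values of $G$ at large norm. Put $c_R=-\mu(-R)/M(R)$, which lies in $[0,1/2]$ by (S). For $u\ne0$,

$$\left|\frac{\mu(Ru)}{M(R)}-\sigma(u)+c_R\right|\le\left|\frac{M(R|u|)}{M(R)}-1\right|.$$

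The right side is at most $1+|u|$, and it tends to zero locally uniformly in $u\ne0$. Apply dominated convergence along convergent sequences of directions. This gives

$$\frac{G(R\omega)}{M(R)}=F(\omega)-c_R\,\mathbb Er+o(1)\qquad\text{uniformly on }S^n .\tag{8}$$

### B.3 The trap for bounded surrogates

Suppose $M(\infty)<\infty$, and set

$$\tilde G(\theta)=\frac{G(\theta)-\mu(-\infty)\,\mathbb Er}{M(\infty)}=\frac1{M(\infty)}\int F(\theta-se)\,\kappa(s)\,ds .$$

Then $\tilde G\le m$. By Eq. (8), $\tilde G(R\omega)\to F(\omega)$ uniformly.

We claim that for some $\delta>0$,

$$\tilde G(\theta)\ge m-\delta\quad\Longrightarrow\quad\theta\ne0\ \text{ and }\ F(\theta)>m/2 .$$

To see this, take any sequence with $\tilde G(\theta_k)\to m$. If $|\theta_k|\to\infty$, then $F(\theta_k)\to m$. If instead $\theta_k\to\theta$, then $\tilde G(\theta)=m$. Since $\kappa(0+)>0$, we get $F(\theta-se)=m$ for almost every small $s>0$. This excludes $\theta=0$, because $F(-se)=0$. Continuity then gives $F(\theta_k)\to F(\theta)=m$. The claim follows by passing to subsequences.

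Choose $c\in(m-\delta,m)$ that is regular for both $F|_{S^n}$ and $\tilde G$, and lies outside $F(\mathcal E)\cup\tilde G(J)$. Put $T=\{\tilde G>c\}$. Items 1 and 2 hold.

For item 3, take $t_k\to\infty$ and $\theta_k\in\{\tilde G=c\}$, and consider

$$(1+|\theta_k|)^2\,h(\theta_k)\cdot h_{t_k}(\theta_k).\tag{9}$$

After passing to a subsequence, there are two cases.

- If $\theta_k\to\theta$, the expression tends to $(1+|\theta|)^2|h(\theta)|^2>0$.
- If $|\theta_k|\to\infty$ and the directions tend to $\omega$, then $F(\omega)=c$. By Lemma 7 the expression tends to $M(\infty)^2|\nabla F(\omega)|^2>0$.

So Eq. (9) is bounded below by a positive constant on the entire level set, for all sufficiently large times. Item 3 holds with $\Phi=\tilde G$.

### B.4 The trap for unbounded surrogates

Suppose $M(\infty)=\infty$. Choose a regular value $c\in(m/2,m)$ of $F|_{S^n}$ outside $F(\mathcal E)$. Since $\mathbb Er=F(e)\le m$, we have $c-c_R\,\mathbb Er\ge c-m/2>0$. By Eq. (8), $G\to+\infty$ as $|\theta|\to\infty$ within the cone $\{F\ge c\}$.

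By Lemma 7 and compactness, there are $R_0,t_1,c_1>0$ such that

$$\nabla F(\omega)\cdot h_t(R\omega)\ge c_1\frac{M(R)}R\qquad\text{if }F(\omega)=c,\ R\ge R_0,\ t\ge t_1 .$$

Enlarge $R_0$ so that $J$ lies in the ball of radius $R_0$. Choose a regular value $c'$ of $G$ above the maximum of $G$ on this closed ball. Put

$$T=\{F>c\}\cap\{G>c'\}.$$

Items 1 and 2 hold, and every boundary point has norm greater than $R_0$. At boundary points with $F=c$, item 3 holds with $\Phi=F$.

The remaining boundary points lie in the compact set $\{F\ge c,\ G=c'\}$. There $h$ is continuous and nonzero, and $h_t\to h$ uniformly. After increasing $t_1$, item 3 holds at these points with $\Phi=G$. ∎

## C Derivation of Theorem 2(b)

### C.1 Consequences of the growth condition

The ratio $M(2R)/M(R)$ is continuous and tends to 2 as $R\to0$. It never equals one, since concavity would then make $M$ eventually constant. Its infimum is therefore $2^\alpha$ for some $\alpha\in(0,1]$.

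Also $2R\,\kappa(R)\ge M(2R)-M(R)$ by (S). Consequently, for $0<\varepsilon\le1$ and $R>0$,

$$M(\varepsilon R)\le2\varepsilon^\alpha M(R),\qquad\kappa(R)\ge c\,\frac{M(R)}R\ge\frac c{1+R}.\tag{10}$$

### C.2 The data

Let $\xi$ have a fixed smooth density supported in $[2,3]$, and let $\varepsilon\le1/3$. Let $Z$ equal $\xi,-\xi,\varepsilon\xi$ or $-\varepsilon\xi$, each with probability $1/4$. We call the first two cases *outer* and the last two *inner*.

**Lemma 8.** *For all $W\ne0$ and all real $B$,*

$$\mathbb E[\kappa(WZ+B);\text{inner}]\le C\varepsilon^{\alpha-1}\,\mathbb E[\kappa(WZ+B);\text{outer}],$$

*where $C$ does not depend on $\varepsilon$.*

*Proof.* By symmetry assume $W>0$. Write $WZ+B=W(Z-s)$.

If $s\le-3$, monotonicity shows that the values of $\kappa$ on the left outer cluster dominate all inner values.

If $s\ge2$, the values on the right outer cluster dominate all inner values. For negative arguments this is monotonicity. A positive argument on that cluster is at most $W$, while all inner arguments are at most $-W$, so (S) applies.

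If $-3<s<2$, the outer expectation is at least $\kappa(6W)/4\ge cM(W)/W$. Each inner cluster has length $\varepsilon$ and density at most $C/\varepsilon$. The integral of $\kappa$ over any interval of length $\ell$ is at most $M(\ell)$. So the inner expectation is at most $CM(\varepsilon W)/(\varepsilon W)$. Now use Eq. (10). ∎

Fix $\varepsilon$ so small that $3C\varepsilon^\alpha\le1/3$, with $C$ from Lemma 8. From now on, constants may depend on $\varepsilon$, $\kappa$ and $n$.

Let $z=(\Lambda Z,z')$, where $z'$ is independent of $Z$ and has a smooth density supported in the unit ball of $\mathbb R^{n-1}$. We will take $\Lambda$ large, and $o(1)$ refers to this limit. Define

$$r^0=\begin{cases}\operatorname{sign}Z&\text{outer},\\-\operatorname{sign}Z&\text{inner},\end{cases}\qquad y=r^0+\tfrac12\operatorname{sign}Z .$$

These data satisfy (D), with $L^*=0$.

Write $\theta=(w_1,\theta')$, where $\theta'$ includes the bias, and split $h_t=(h_t^1,h_t')$ in the same way. On the open cones

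$$\mathcal C_\pm=\{\pm\varepsilon\Lambda w_1>|\theta'|\},$$

a neuron computes $1_{\{\pm Z>0\}}$.

Put $F^0(\theta)=\mathbb E[r^0\sigma(\theta\cdot x)]$. From right to left, the four clusters have signs $+,-,+,-$ and equal masses. Conditioning on $z'$ therefore shows

$$w_1F^0(\theta)\ge0,\qquad F^0=0\ \text{ on }\mathcal C_\pm .\tag{11}$$

Let $Q(\theta)=\mathbb E[\kappa(\theta\cdot x);\text{outer}]$. Suppose $|r_t-r^0|\le1/2$ on the data. Then $r_tZ\ge1$ on the outer clusters, and $|r_tZ|\le9\varepsilon/2$ on the inner ones. Lemma 8, applied conditionally on $z'$, gives for $w_1\neq0$

$$h_t^1(\theta)\ge\tfrac12\Lambda\,Q(\theta),\qquad|h_t'(\theta)|\le C\,Q(\theta).\tag{12}$$

### C.3 Motion of one neuron

Consider any trajectory from the stated initial law, and write $\varsigma=v_0\in\{\pm1\}$. Put

$$A_\pm(t)=\mathbb E[v_t;\theta_t\in\mathcal C_\pm],\qquad a_\pm=\pm\tfrac12-A_\pm .$$

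Let $g_t$ be the output of the neurons outside both cones. Then

$$r_t=r^0+a_+1_{\{Z>0\}}+a_-1_{\{Z<0\}}-g_t .$$

Hence $|F_t-F^0|\le\Delta(t)$, where $\Delta=|a_+|+|a_-|+\|g_t\|_{L^1(P)}$. Define

$$\mathcal B(t)=\mathbb E|v_t-v_0|+\Pr(\theta_s\notin\mathcal C_\varsigma\text{ for some }s\le t)+\int_0^t\Delta .$$

This function is right-continuous, and $\mathcal B(0)=o(1)$. Since $\frac12\operatorname{sign}Z=\mathbb E[v_01_{\{\varsigma Z>0\}}\mid Z]$, we have $|r_t-r^0|\le\mathcal B(t)$ on the data.

Let $[0,t^*)$ be the maximal interval on which $\mathcal B<1/2$. All estimates below are on this interval.

While $\varsigma w_1>0$, Eq. (11) gives $\varsigma\dot v\ge-\Delta$, so $\varsigma v\ge1/2$. Eq. (12) then gives

$$\varsigma\dot w_1\ge0,\qquad|\dot\theta'|\le(C/\Lambda)\,|\dot w_1| .\tag{13}$$

Thus $\varsigma w_1$ stays positive, and the path avoids $J\cup\{0\}$.

For large $\Lambda$, the margin $\varepsilon\Lambda|w_1|-|\theta'|$ increases at a rate of at least $\varepsilon\Lambda|\dot w_1|/2$. So a neuron never leaves its cone after entering it. Before entry,

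$$|w_1|\le\frac{2|\theta_0'|}{\varepsilon\Lambda},\qquad|\theta'|\le2|\theta_0'|,\qquad|\theta\cdot x|\le C|\theta_0'|\ \text{ on the data}.\tag{14}$$

Let $P_\theta=\Pr(\theta\cdot x>0)$. A half-line that meets an inner cluster contains an entire outer cluster. Hence $P_\theta\le4\Pr(\theta\cdot x>0,\text{outer})$. By Eqs. (10) and (14), before entry we have $Q\ge cP_\theta/(1+|\theta_0'|)$. It follows that

$$|\dot w_1|\ge\frac{c\,\Lambda\,|v|\,P_\theta}{1+|\theta_0'|}.$$

Integrate this and use the first bound in Eq. (14). With $Y=(1+|\theta_0'|)^2$,

$$\int_{\text{before entry}}|v_t|\,P_{\theta_t}\,dt\le\frac{CY}{\Lambda^2}.\tag{15}$$

Before entry, $|\dot v|\le\frac32P_\theta\le3|v|P_\theta$. After entry, $|\dot v|\le\Delta$. Therefore

$$\int_0^{t^*}|\dot v|\,dt\le\frac{CY}{\Lambda^2}+\int_0^{t^*}\Delta,\qquad\int_0^{t^*}\|g_t\|_{L^1(P)}\,dt\le\frac C{\Lambda^2}.\tag{16}$$

The second bound is the expectation of Eq. (15).

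### C.4 Closing the estimates

Let $q_+(t)=\Pr(\theta_t\in\mathcal C_+)$, which is at least $1/4$ for large $\Lambda$. On $\mathcal C_+$ we have $F_t=a_+/2-\mathbb E[g_t1_{\{Z>0\}}]$. Hence

$$da_+=-\tfrac12q_+a_+\,dt+q_+\,\mathbb E[g_t1_{\{Z>0\}}]\,dt-dI_+ .$$

Here the nondecreasing function $I_+$ accumulates the outer weights of neurons as they enter $\mathcal C_+$. By Eq. (15), its total increase is at most

$$\mathbb E[\,1+CY/\Lambda^2;\ \theta_0\notin\mathcal C_\varsigma\,]=o(1).$$

Also $a_+(0)=o(1)$. Integrating the resulting inequality for $|a_+|$ gives

$$\frac18\int_0^{t^*}|a_+|\,dt\le|a_+(0)|+\int_0^{t^*}\|g_t\|_{L^1(P)}\,dt+o(1)=o(1).$$

The same argument applies to $a_-$. Thus $\int_0^{t^*}\Delta=o(1)$. By Eq. (16) and the invariance of the cones, $\mathcal B\le1/4$ on $[0,t^*)$ for large $\Lambda$.

If $t^*$ were finite, this bound would also hold at $t^*$, because the paths are continuous and the margins are nondecreasing. Right-continuity would then contradict maximality. So $t^*=\infty$. In particular $|r_t|\ge1/2$ on the data, and $L(f_t)\ge1/8$ for all $t$.

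Finally, Eq. (16) shows that $v_t$ converges in $L^1$. A neuron that enters its cone computes a fixed function from then on. For any other neuron, $w_1$ is monotone and bounded, so Eq. (13) shows that $\theta_t$ converges to a nonzero vector. In both cases $\sigma(\theta_t\cdot x)$ converges in $L^2(P)$. Hence the trajectory converges. ∎

## D Derivation of Theorem 4

### D.1 Clipped STEs

The functions $\sigma(\theta\cdot x)$ on the training set span a linear space. Choose a basis $g_1,\dots,g_{K'}$ from among them, where $K'\le K$. Let $\bar y=\sum_l\gamma_lg_l$ be the projection of $y^*$ onto this space, and put $B=\sum_l\gamma_l^2$. Then $L(f)-L^\circ=\frac12\|f-\bar y\|^2$.

By assumption, some vector $a$ has $a\cdot x>0$ on all inputs. Subtracting a small multiple of $a$ from $\theta$ preserves the activation pattern and makes every preactivation nonzero. After rescaling, each $g_l$ is therefore realized on a nonempty open set $U_l$ of weights for which $|\theta\cdot x|>c$ on all inputs. A neuron initialized in $U_l$ has $h(\theta)=0$ at every step, so its hidden weights never move.

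Let $\lambda>0$ be a lower bound for the Gaussian probabilities of the $U_l$. By Chernoff's bound, with probability at least $1-\beta$ each $U_l$ contains $N_l\ge\lambda N/2$ initial neurons. Define $v_j^*=\gamma_lN/N_l$ for these neurons, and $v_j^*=0$ for all others. At every step,

$$\frac1N\sum_jv_j^*\,\sigma(\theta_j\cdot x)=\bar y .$$

Put $\mathcal V_t=N^{-1}\sum_j(v_j-v_j^*)^2$ at step $t$. Then $\mathcal V_0\le2B/\lambda$.

Since $y^*-\bar y$ is orthogonal to all activation patterns, $F(\theta)=\mathbb E[(\bar y-f_t)\sigma(\theta\cdot x)]$. In particular $|F|\le\|f_t-\bar y\|$. Expanding the square gives

$$\mathcal V_{t+1}\le\mathcal V_t-(2\eta-\eta^2)\,\|f_t-\bar y\|^2\le\mathcal V_t-2\eta\,\big(L(f_t)-L^\circ\big).$$

Summing over $t$ proves the general bound. Nothing in this calculation depends on $\eta'$.

For separated unit inputs $z_1,\dots,z_K$, take $g_l$ to be the indicator of $z_l$. Then $B=K\|y^*\|^2\le K\,\mathbb Ey^2$. Put

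$$s=\sqrt{2\log(2K)},\qquad A=\frac{s+2c+4}\delta,\qquad w^\perp=w-(w\cdot z_l)z_l .$$

Consider the three independent events

$$w\cdot z_l\in[A,A+1],\qquad b\in[c+1-A,\ c+2-A],\qquad\max_{l'}w^\perp\cdot z_{l'}\le s .$$

On their intersection, the preactivation at $z_l$ is at least $c+1$. Every other preactivation is at most

$$(1-\delta)(A+1)+s+c+2-A\le-c-1 .$$

The third event has probability at least $1/2$, by a union bound. So the intersection has probability at least

$$\frac{e^{-(A+1)^2}}{4\pi}\ge(2K)^{-C/\delta^2}.$$

This proves part (a).

### D.2 Scale-invariant STEs

Here each hidden weight is a scalar $w_j$. The network outputs the same value $A=N^{-1}\sum_jv_j\sigma(w_j)$ on both inputs, and the optimal value is $A=1$. Eq. (2) gives

$$F(w)=(1-A)\,\sigma(w),\qquad h(w)=-\tfrac12(1+5A)\,\kappa(w).$$

We show by induction that $v_j\ge0$ and $0\le A\le1$. If these hold at one step, then no $v_j$ decreases and no $w_j$ increases. The new output is therefore nonnegative and at most $A+\eta(1-A)\le1$.

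After the first step, every active neuron has $v_j\ge\eta$. Its weight $w_j$ then decreases by at least $\eta\eta'\kappa(1)/2>0$ at each step, until it becomes inactive. It never becomes active again. Thus $A=0$ after finitely many steps, and the excess loss is $1/2$. ∎
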